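# A Short Proof that Non-Gaussian Causal Time Series Have a Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters, Janzing, Gretton and Schölkopf (2009) showed that a causal ARMA process with a non-vanishing autoregressive part has a causal ARMA model in reversed time exactly when its noise is Gaussian. We give a short, self-contained proof. Applying the autoregressive filters of both models turns the process into a finite moving average. Two values of this moving average and one late value of the process have a single noise term in common, and one mixed derivative shows that this term is Gaussian. No version of the Darmois-Skitovich theorem is needed, and no coefficient is estimated. With differences in place of the derivative, the argument covers strictly stationary processes without any moment assumption.

## 1. Introduction

Many methods of causal discovery fit a model in two directions and prefer the one in which the noise is independent of the input. For linear models this succeeds when the noise is not Gaussian (Shimizu et al., 2006). Peters et al. (2009) used the principle to recover the direction of time from an autoregressive moving average (ARMA) process. Their main theorem says that, pure moving averages aside, only Gaussian noise allows a causal model in both directions.

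Their proof exhibits two independent infinite linear forms in the noise. It then invokes Mamai's (1963) extension of the Darmois-Skitovich theorem to infinite sums, whose hypothesis calls for an asymptotic analysis of ratios of coefficients. Bauer et al. (2016) follow this plan for multivariate series. With finite variances, the theorem can also be deduced from the uniqueness, up to scale and shift, of the representation of a non-Gaussian linear process (Cheng, 1992; Rosenblatt, 2000, Theorem 1.3.1). That deduction moves the difficulty into a theorem about arbitrary infinite filters, and heavy tails require a separate uniqueness theorem (Gouriéroux & Zakoïan, 2015). Weiss (1975) and Breidt & Davis (1992) treat the related notion of reversibility in distribution.

We avoid these results by using three linear forms, chosen so that only one noise term occurs in all three. The tools are familiar. Filtering out an autoregressive part, and exploiting the single term shared by two values of a moving average at maximal lag, are standard in system identification by cumulants (Giannakis, 1987; Giannakis & Mendel, 1989). Removing unwanted terms by mixed derivatives or differences is the classical method behind the Darmois-Skitovich theorem (Kagan et al., 1973, Section 3.1; see also Theis, 2004). Our contribution is the choice of the three forms, after which a single such step finishes the proof.

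Section 2 introduces the model and illustrates the construction. Section 3 proves the theorem, and Section 4 compares the proof with the original one. The appendices are needed only for infinite variance.

## 2. Method

### 2.1. Model

We use the definitions of Peters et al. (2009). Let $B$ be the backward shift, $BX_t=X_{t-1}$. A real, weakly stationary series $(X_t)_{t\in\mathbb Z}$ is an *ARMA process* if

$$\phi(B)X_t=\theta(B)\epsilon_t\qquad\forall t\in\mathbb Z. \tag{1}$$

Here the noise $(\epsilon_t)$ is iid, non-constant and of mean zero, and $\phi,\theta$ are real polynomials with constant term $1$. The process is *causal* if each $\epsilon_t$ is independent of $(X_s)_{s<t}$.

As in the original proof, $\phi$ and $\theta$ have no common zero, and the AR part is *non-vanishing* if $\phi$ is not constant. Some such convention is needed, since every iid series satisfies (1) with $\phi=\theta$.

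The process is *time-reversible* if there are real polynomials $\tilde\phi,\tilde\theta$ with constant term $1$ and an iid sequence $(\tilde\epsilon_t)$ such that

$$\tilde\phi(B^{-1})X_t=\tilde\theta(B^{-1})\tilde\epsilon_t\qquad\forall t\in\mathbb Z \tag{2}$$

and each $\tilde\epsilon_t$ is independent of $(X_s)_{s>t}$. The backward model may have any orders and any noise distribution, and its polynomials may have common zeros.

The first lemma is textbook material (cf. Brockwell & Davis, 1991, Chapters 3 and 4). We prove it so that the argument starts from the definitions. Write $H$ for the closed linear span of $(X_t)$ in $L^2$.

**Lemma 1** *Let $(X_t)$ be a causal ARMA process.*

*(i) The $\epsilon_t$ form an orthogonal basis of $H$, and*

$$X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}, \tag{3}$$

*where the formal power series $\psi(z)=\sum_j\psi_jz^j$ satisfies $\phi\psi=\theta$.*

*(ii) If the process is time-reversible, then $X_t$ is a function of $(\tilde\epsilon_s)_{s\ge t}$.*

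**Proof.** A finite sum of independent variables lies in $L^2$ only if every summand does, so the noise in (1) and (2) has finite variance. Put $\sigma^2=\mathbf E\epsilon_0^2$. Let $\mu$ be the spectral measure on the unit circle, defined by $\mathbf EX_sX_t=\int z^{t-s}d\mu$, and let $\lambda$ be normalized arc length. By (1), $|\phi|^2d\mu=\sigma^2|\theta|^2d\lambda$. Hence $|\theta/\phi|^2$ is integrable, and $\phi$ has no zero on the circle. It follows that $\mu$ has a density and, since $\phi(1)\neq0$, that $\mathbf EX_t=0$.

A nonzero finite filter does not change the closed span of a series that has a spectral density. Indeed, in the spectral domain it multiplies by a bounded function with finitely many zeros, and this map has dense range. Applying this to both sides of (1) shows that the $\epsilon_t$ span $H$.

Fix $s$, and let $\psi_j=\sigma^{-2}\mathbf E X_{s+j}\epsilon_s$ be the coefficient of $\epsilon_s$ in $X_{s+j}$. Causality gives $\psi_j=0$ for $j<0$. Multiplying (1) by $\epsilon_s$ and taking expectations gives $\phi\psi=\theta$. In particular $\psi$ does not depend on $s$, which proves (i).

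For (ii), we may center $\tilde\epsilon_t$ without affecting (2), because $\mathbf EX_t=0$. The same reasoning makes $(\tilde\epsilon_s)$ an orthogonal basis of $H$, and $X_t$ is orthogonal to $\tilde\epsilon_s$ for $s<t$. □

### 2.2. Construction

The idea is already visible for two AR(1) models, $X_t=\alpha X_{t-1}+\epsilon_t$ and $X_t=\beta X_{t+1}+\tilde\epsilon_t$ with $\alpha\beta\ne0$. Eliminating $X$ gives

$$\epsilon_{t-1}-\beta\epsilon_t=\tilde\epsilon_{t-1}-\alpha\tilde\epsilon_{t-2}=:Z_t .$$

The backward expression shows that the pair $(Z_0,Z_1)$ is independent of $X_1$. In terms of the forward noise, the three variables have the following coefficients:

| | $\cdots$ | $\epsilon_{-2}$ | $\epsilon_{-1}$ | $\epsilon_0$ | $\epsilon_1$ |
|---|---|---|---|---|---|
| $Z_0$ | $\cdots$ | $0$ | $1$ | $-\beta$ | $0$ |
| $Z_1$ | $\cdots$ | $0$ | $0$ | $1$ | $-\beta$ |
| $X_1$ | $\cdots$ | $\alpha^3$ | $\alpha^2$ | $\alpha$ | $1$ |

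Only $\epsilon_0$ occurs in all three rows. We now show that this pattern arises for models of any order, and that it forces $\epsilon_0$ to be Gaussian.

## 3. Time Identifiability

**Theorem 1** (Peters et al., 2009) *A causal ARMA process with non-vanishing AR part is time-reversible if and only if its noise is Gaussian.*

**Proof.** The easy direction uses the symmetry of the covariance, as in the original proof. We make the backward noise explicit.

$\Leftarrow$: By Lemma 1, the elements of $H$ are centered and jointly Gaussian, so orthogonality in $H$ implies independence. The autocovariance is even, so $X_t\mapsto X_{-t}$ extends to a linear isometry $R$ of $H$. The variables $\tilde\epsilon_t=R\epsilon_{-t}$ are orthogonal with equal variance, hence iid. Applying $R$ to (1) at time $-t$ gives (2) with $\tilde\phi=\phi$ and $\tilde\theta=\theta$. Finally, $\mathbf E\tilde\epsilon_tX_s=\mathbf E\epsilon_{-t}X_{-s}=0$ for all $s>t$.

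$\Rightarrow$: Let $\tilde p=\deg\tilde\phi$ and apply both AR filters:

$$Z_t=B^{\tilde p}\,\tilde\phi(B^{-1})\,\phi(B)X_t .$$

By (1),

$$Z_t=a_0\epsilon_t+\dots+a_m\epsilon_{t-m},\qquad a_0a_m\neq0, \tag{4}$$

where $\sum_j a_jz^j=z^{\tilde p}\tilde\phi(1/z)\theta(z)$. By (2), we also have $Z_t=B^{\tilde p}\phi(B)\tilde\theta(B^{-1})\tilde\epsilon_t$. Thus $(Z_0,Z_m)$ involves only finitely many $\tilde\epsilon_s$, and by Lemma 1(ii) it is independent of $X_n$ for every large $n$. Choose such an $n$ with $\psi_n\ne0$. This is possible because otherwise $\psi$ would be a polynomial and $\phi$ would divide $\theta$.

Put $U=Z_0/a_0$, $V=Z_m/a_m$ and $W=X_n/\psi_n$. By (3) and (4),

$$U=\epsilon_0+U_-,\qquad V=\epsilon_0+V_+,\qquad W=\epsilon_0+W_-+W_+, \tag{5}$$

where $(U_-,W_-)$ is a function of $(\epsilon_s)_{s<0}$ and $(V_+,W_+)$ is a function of $(\epsilon_s)_{s>0}$.

Let $K,\kappa,K_-,K_+$ be the principal logarithms, near the origin, of the characteristic functions of $(U,V,W)$, $\epsilon_0$, $(U_-,W_-)$ and $(V_+,W_+)$. The last three are independent, and $W$ is independent of $(U,V)$. Computing $K(u,v,w)$ in these two ways gives

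$$\kappa(u+v+w)+K_-(u,w)+K_+(v,w)=K(u,v,0)+K(0,0,w). \tag{6}$$

All terms are twice continuously differentiable, since the variances are finite. Applying $\partial_u\partial_v$ at $u=v=0$ leaves

$$\kappa''(w)=\partial_u\partial_vK(0,0,0).$$

So $\kappa''$ is constant near $0$, and there $\kappa(w)=-\sigma^2w^2/2$. A characteristic function that is smooth near $0$ yields all moments through its derivatives at $0$. Hence $\epsilon_0$ has the moments of $N(0,\sigma^2)$, and these determine that law. □

Peters et al. (2009) also admit stable noise of infinite variance, by passing to strict stationarity. The same three variables handle this case, and stability plays no role.

**Theorem 2** *Theorem 1 remains true if weak stationarity is replaced by strict stationarity and no moment condition is placed on either noise.*

**Proof.** We use Lemmas 2 and 3 from the appendices.

$\Leftarrow$: By Lemma 3(i), $(X_t)$ is Gaussian and hence weakly stationary. Subtract the means of $X_t$ and $\epsilon_t$, construct the backward model as above, and add the means back.

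$\Rightarrow$: Repeat the construction with the series $X'_n$ and coefficients $\psi'_n$ of Lemma 3(ii) in place of $X_n$ and $\psi_n$. This gives (5) with $W$ independent of $(U,V)$, so Lemma 2 applies. □

## 4. Discussion and Future Work

The proof of Theorem 1 draws only on the spectral measure of a stationary series, basic properties of characteristic functions, and the fact that a normal law is determined by its moments. Its central step never examines the infinite tails of the linear forms. They enter (6) through terms that lack $u$ or $v$, and the derivative removes them.

As a result, we need only one sufficiently late $\psi_n$ to be nonzero. The original proof needs two-sided bounds on a ratio of coefficients (Peters et al., 2009, Lemma 3), which it derives from a single zero of $\phi$ of least modulus. These bounds can fail when the least modulus is attained by a conjugate pair. For two AR(2) models with $\tilde\phi(z)=\phi(z)=(1-\zeta z)(1-\bar\zeta z)$ and $|\zeta|<1$, the ratio at index $j$ is

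$$\frac{\operatorname{Im}\zeta^{j+2}}{\operatorname{Im}\big(\zeta^{j-1}\phi(\zeta)\big)} .$$

This is unbounded if $\arg\zeta/\pi$ is irrational and $\phi(\zeta)/\zeta^3$ is not real. The proof above covers such processes with no special treatment.

For vector-valued processes, $a_0$, $a_m$ and $\psi_n$ become matrices that may be singular. We have not treated this case. It would be interesting to know whether the construction helps with the singular models left open by Bauer et al. (2016).

## A. Characterizing the Normal Law without Moments

The next lemma is an instance of the classical difference method. See Kagan (1988) for general results on several linear forms.

**Lemma 2** *Let $\epsilon_0$, $(U_-,W_-)$ and $(V_+,W_+)$ be independent, and define $U,V,W$ by (5). If $W$ is independent of $(U,V)$, then $\epsilon_0$ is Gaussian or constant.*

**Proof.** Equation (6) holds near the origin without any moment assumption. Add its instances at $(u,v,w)$ and $(0,0,w)$, and subtract those at $(u,0,w)$ and $(0,v,w)$. This shows that

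$$\kappa(u+v+w)-\kappa(u+w)-\kappa(v+w)+\kappa(w)$$

does not depend on $w$. With $b(u,v)=\kappa(u+v)-\kappa(u)-\kappa(v)$, comparison with $w=0$ gives

$$b(u,v+w)-b(u,w)=b(u,v).$$

A continuous function that is additive near $0$ is linear there. Since $b$ is symmetric, $b(u,v)=2cuv$ for a constant $c$. Then $\kappa(u)-cu^2$ is additive near $0$, so $\kappa(u)=du+cu^2$ there. From $\kappa(-u)=\overline{\kappa(u)}$ and $\operatorname{Re}\kappa\le0$, we see that $d$ is imaginary and $c\le0$. The moment argument at the end of the proof of Theorem 1 now applies. □

## B. One-Sided Expansions without Moments

We use the following description of stationary solutions (Brockwell & Lindner, 2010; see also Brockwell et al., 2011, Theorem 2.2).

> Let $(Y_t)$ be a strictly stationary solution of $\phi(B)Y_t=\theta(B)\epsilon_t$, where $\phi,\theta$ are any polynomials with constant term $1$ and the noise is iid and non-constant. Then $\theta/\phi$ has only removable singularities on the unit circle. If $\phi$ has no zero on the circle, then $Y_t=\sum_{j\in\mathbb Z}\psi_j\epsilon_{t-j}$. Here the $\psi_j$ are the Laurent coefficients of $\theta/\phi$ near the circle, and the series converges absolutely almost surely.

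**Lemma 3** *Let $(X_t)$ be a causal process with non-vanishing AR part in the setting of Theorem 2.*

*(i) The expansion (3) holds, with $\phi\psi=\theta$.*

*(ii) If the process is time-reversible, there is a series $X'_t=\sum_{j\ge-k}\psi'_j\epsilon_{t-j}$, with infinitely many $\psi'_j\ne0$, such that $X'_t$ is a function of $(\tilde\epsilon_s)_{s\ge t}$.*

**Proof.** (i) Since $\phi$ and $\theta$ have no common zero, the quoted result shows that $\phi$ has none on the circle and gives a two-sided expansion. Fix $j<0$ and write $X_t=\psi_j\epsilon_{t-j}+S$. Then $\epsilon_{t-j}$ is independent of $S$ and, by causality, of $X_t$. The characteristic functions therefore satisfy

$$f_X(u)=f_\epsilon(\psi_ju)f_S(u),\qquad f_S(u)=f_\epsilon(-\psi_ju)f_X(u).$$

Hence $|f_\epsilon(\psi_ju)|=1$ near $0$. As the noise is not constant, $\psi_j=0$.

(ii) Factor $\tilde\phi=gh$ into real polynomials with constant term $1$, where $g$ has all its zeros on the unit circle and $h$ has none there. Put $X'_t=g(B^{-1})X_t$. This series is strictly stationary and solves $h(B^{-1})X'_t=\tilde\theta(B^{-1})\tilde\epsilon_t$. Moreover, $X'_t$ is independent of $\tilde\epsilon_s$ for each $s<t$, and the backward noise is non-constant because $Z_t$ in (4) is. The quoted result and the argument of (i), read in reversed time, expand $X'_t$ in $(\tilde\epsilon_s)_{s\ge t}$.

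The forward coefficients of $X'_t$ are those of $\psi'(z)=g(1/z)\psi(z)$. If only finitely many were nonzero, then $\phi(z)\psi'(z)=g(1/z)\theta(z)$ would hold for all $z\ne0$. This fails at any zero of $\phi$, since such a zero lies off the circle and is not a zero of $\theta$. □
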